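\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}

\title{Semi-Dual Optimal Transport with Kernel Potentials\\ Can Converge to a Non-Optimal Map at Every Time-Scale Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial solvers for optimal transport update the map several times per update of the potential, in the expectation that a large enough ratio recovers the Monge map. We show that this expectation is false for unconstrained kernel potentials. We study exact gradient descent--ascent for the quadratic cost, started from the identity map and the zero potential, with pointwise map steps capped by the inverse curvature. For a two-point target in a box and a wide reflected Gaussian kernel, every choice of step sizes and of the number of map updates leads to a map that has exactly the right marginal and is not optimal. For a suitable source it is the most expensive transport map. For the ordinary Gaussian kernel in dimension $D\ge4$, there are smooth densities with disconnected supports for which, at all large time-scale ratios and small potential steps, the limit has the right marginal and costs almost $\lfloor D/2\rfloor$ times the optimum. With a convexity constraint and a small potential step, the time-averaged error on the same data is arbitrarily small at every ratio.
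\end{abstract}

\section{Introduction}

A generative model only has to reproduce a target distribution. An optimal transport (OT) solver has to do more: among all maps that produce the target, it must find the cheapest. Neural optimal transport (NOT) approaches this task through a saddle-point form of the semi-dual problem, in which a map and a potential are trained against each other \citep{makkuva,korotin21,rout,fan,korotin23}. Its error bounds assume that the saddle-point problem has been solved accurately. They do not say whether training solves it.

This work is motivated by \citet{SM}. They observe that the objective does not depend on the potential once the map has the right marginal. They also describe training as a two-timescale system governed by the ratio $\kappa=K\eta_t/\eta_\psi$, where $K$ map steps of size $\eta_t$ accompany each potential step of size $\eta_\psi$, and they ask how these parameters should be chosen. There is a natural reason to expect that a large $\kappa$ suffices. If the map minimized the objective after every update of the potential, training would be gradient ascent on a concave function.

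We show that, in general, no choice suffices. We take the potential in a reproducing kernel Hilbert space and update the map pointwise, with exact gradients and steps no larger than the inverse curvature. We construct problems with an absolutely continuous source $\mu$, a target $\nu$ and a unique Monge map $T^\star$ for which the iterates, started from the identity map and the zero potential, satisfy
\begin{equation}\label{eq:intro}
t_n\to T^\dagger\ \text{ in }L^2(\mu),\qquad T^\dagger_\sharp\mu=\nu,\qquad \cost(T^\dagger)>\varrho\,\cost(T^\star).
\end{equation}
The factor $\varrho$ grows linearly with the dimension. In Theorem~\ref{thm:box}, the target has two points, the kernel is a wide Gaussian reflected in the faces of a box, and \eqref{eq:intro} holds for all $K$, $\eta_t$ and $\eta_\psi$. In Theorem~\ref{thm:gauss}, the kernel is the ordinary Gaussian, both measures have smooth densities with disconnected supports, and \eqref{eq:intro} holds for all large $\kappa$ and small $\eta_\psi$. Comparing the generated distribution with the target cannot detect this failure.

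The cause is that the map follows a local minimizer, however many steps it takes. The kernel decides which ridges of the potential form first, and mass does not cross them afterwards. When the marginal is matched, the gradient in the potential vanishes, so the ridges stay. A convexity constraint excludes such ridges. With it and a small potential step, the time-averaged error is small at every ratio (Theorem~\ref{thm:convex}).

\section{Optimal Transport Problem}

\subsection{Monge Formulation}

Let $\Omega$ be a compact convex subset of a Euclidean space with nonempty interior. Let $\mu,\nu$ be probability measures on $\Omega$, with $\mu$ absolutely continuous. A Borel map $t\colon\Omega\to\Omega$ is a \emph{transport map} if $t_\sharp\mu=\nu$. We write
\[
\cost(t)=\int\tfrac12|x-t(x)|^2\,d\mu(x).
\]
By the theorem of \citet{brenier}, there is a $\mu$-a.e.\ unique transport map $T^\star$ of least cost, the \emph{Monge map}.

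\subsection{Semi-Dual Problem}

Kantorovich duality \citep[Theorem~5.10]{villani} gives $\cost(T^\star)=\max_{\psi\in C(\Omega)}\inf_tF(\psi,t)$, where
\begin{equation}\label{eq:F}
F(\psi,t)=\cost(t)+\int\psi\,d(\nu-t_\sharp\mu).
\end{equation}
The maximum is attained at a potential of the form $\psi^\star(y)=\min_{x\in\Omega}[\frac12|x-y|^2-\varphi(x)]$ with $\varphi$ continuous. For $\mu$-a.e.\ $x$, the point $T^\star(x)$ minimizes $\frac12|x-y|^2-\psi^\star(y)$ over $y\in\Omega$. Note that $F(\psi,T)=\cost(T)$ for every $\psi$ and every transport map $T$, optimal or not.

\section{The Descent--Ascent Algorithm}

\subsection{Kernel Potentials}

Let $k$ be a smooth positive semidefinite kernel on $\Omega$, let $H$ be its reproducing kernel Hilbert space, and put $k_y=k(\cdot,y)$. There is a constant $M$ such that $\psi$ and its derivatives up to order three are bounded by $M\|\psi\|_H$. The gradient of $F$ in $\psi\in H$ is $\int k_y\,d(\nu-t_\sharp\mu)(y)$. This is the update obtained by training the last layer of a network. It is also the usual model of a wide discriminator \citep{franceschi,becker}.

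\subsection{Updates and Hyperparameters}

Fix an integer $K\ge1$ and step sizes $\eta_t,\eta_\psi>0$. Start from $t_0=\id$ and $\psi_0=0$. Round $n\ge1$ first sets
\begin{equation}\label{eq:ascent}
\psi_n=\psi_{n-1}+\eta_\psi\int k_y\,d\big(\nu-(t_{n-1})_\sharp\mu\big)(y).
\end{equation}
It then obtains $t_n(x)$ from $y=t_{n-1}(x)$ by $K$ \emph{inner steps}
\begin{equation}\label{eq:descent}
y^+=\Proj_\Omega\big(y+\alpha_n[x-y+\nabla\psi_n(y)]\big),
\end{equation}
where
\[
\alpha_n=\min\{\eta_t,1/L_n\},\qquad L_n=1+\max_{j\le n}\sup_\Omega\|\nabla^2\psi_j\|.
\]
These are gradient steps for $F$ in $L^2(\mu)$, and the cap $1/L_n$ is the standard condition under which they do not increase $F$. We call the moving point $y$ the \emph{particle} issued from $x$. The time-scale ratio is $\kappa=K\eta_t/\eta_\psi$.

\section{Limits of Transport Maps}

\subsection{Convergence to a Non-Optimal Map for All Hyperparameters}

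Let $d\ge2$, let $\Omega=[0,\pi]\times[0,\pi/2]^{d-1}$, and let $p=(\pi,\pi/2,\dots,\pi/2)$ be the corner opposite to the origin. For $\omega\in\{0,1,2,\dots\}^d$ put
\[
e_\omega(y)=\cos(\omega_1y_1)\prod_{j\ge2}\cos(2\omega_jy_j),\qquad
\Lambda_\omega=\omega_1^2+4\sum_{j\ge2}\omega_j^2.
\]
Summing the Gaussian $\exp(-|y-y'|^2/4\sigma)$ over all mirror images of $y'$ in the faces of the box gives, by Poisson summation, a positive multiple of
\begin{equation}\label{eq:heat}
k(y,y')=\sum_\omega w_\omega e_\omega(y)e_\omega(y'),\qquad w_\omega=2^{\#\{j:\,\omega_j\ne0\}}e^{-\sigma\Lambda_\omega}.
\end{equation}
The space $H$ is dense in $C(\Omega)$, so restricting the potential to $H$ does not change the supremum of the semi-dual problem.

\begin{theorem}\label{thm:box}
Let $\nu=\frac12(\delta_0+\delta_p)$. Let $\mu$ have a bounded density and be invariant under $x\mapsto p-x$ and under permutations of $x_2,\dots,x_d$. For every $\gamma>0$ there is $\sigma_0$ with the following property. For the kernel \eqref{eq:heat} with $\sigma\ge\sigma_0$, and for all $K\ge1$ and $\eta_t,\eta_\psi>0$, the maps $t_n$ converge $\mu$-a.e.\ and in $L^2(\mu)$ to a transport map $T^\dagger$ such that
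\[
T^\dagger(x)=0\ \text{ if }x_1\le\tfrac\pi2-\gamma,\qquad T^\dagger(x)=p\ \text{ if }x_1\ge\tfrac\pi2+\gamma .
\]
\end{theorem}

Outside a thin slab, the limit depends on the first coordinate only. The Monge map, in contrast, sends each point to the nearer of $0$ and $p$, because by symmetry this rule has the right marginal.

\begin{corollary}\label{cor:box}
In the setting of Theorem~\ref{thm:box}, the following statements hold for all large $\sigma$ and all $K,\eta_t,\eta_\psi$.
\begin{enumerate}
\item[(i)] If $\mu$ is uniform, then $\mu(T^\dagger\ne T^\star)\ge q_d-\gamma$, where $q_d>0$ depends only on $d$, $q_2=1/16$, and $q_d\to1/2$ as $d\to\infty$.
\item[(ii)] Given $\varrho<d$, one can choose $\mu$ with a smooth density so that $T^\dagger$ maximizes the cost among all transport maps and $\cost(T^\dagger)>\varrho\cost(T^\star)$.
\end{enumerate}
\end{corollary}

For the uniform source in high dimension, the limit thus agrees with the Monge map about as often as a coin toss would.

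\subsection{Smooth Densities and the Gaussian Kernel}

In Theorem~\ref{thm:box} the target is discrete and lies on the boundary, and the potentials diverge. The next result has none of these features.

\begin{theorem}\label{thm:gauss}
Let $D\ge4$ and $\varrho<\lfloor D/2\rfloor$, and let $k(y,y')=\exp(-|y-y'|^2/4\sigma)$ with any $\sigma>0$. There are a closed ball $\Omega\subset\R^D$, measures $\mu,\nu$ with $C^\infty$ densities compactly supported in its interior, a transport map $T^\dagger$ that is smooth near the support of $\mu$, and constants $\kappa_0,\eta_0>0$ such that
\[
\cost(T^\dagger)>\varrho\cost(T^\star)
\]
and the following holds. For all $K,\eta_t,\eta_\psi$ with $\kappa\ge\kappa_0$ and $\eta_\psi\le\eta_0$, the potentials $\psi_n$ are bounded in $H$,
\[
\sum_n\|t_n-T^\dagger\|_{L^2(\mu)}^2<\infty,\qquad\text{and}\qquad F(\psi_n,t_n)\to\cost(T^\dagger).
\]
Such data and constants also exist for every smooth positive semidefinite kernel close enough to $k$ in $C^6(\Omega\times\Omega)$.
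\end{theorem}

Here the marginal error tends to zero, the objective settles, and the potentials are uniformly Lipschitz. Yet the objective overestimates the optimal cost by the factor $\varrho$. For $\varrho>4$, the triangle inequality shows that the limit is farther from $T^\star$ than the initial map was.

\begin{remark}
Since the potentials are bounded, the cap in \eqref{eq:descent} is never active if $\eta_t$ is small. By the law of large numbers, the last sentence of the theorem covers finite networks with sufficiently many random Fourier features \citep{rahimi} and a trained output layer.
\end{remark}

\begin{remark}\label{rem:convex}
The supports in Theorem~\ref{thm:gauss} consist of many clusters. Some non-convexity is necessary for a limit of this kind. Suppose that $\nu$ has a density and a convex support, that $\psi\in C^2(\Omega)$, and that $T$ is a transport map for which $T(x)$ is a.e.\ a local minimizer of $\frac12|x-y|^2-\psi(y)$. Then $\nabla^2\psi\preceq I$ on the support of $\nu$, so $T(x)$ is a minimizer over that support. Hence $F(\psi,T)\le F(\psi,T^\star)$ and $T=T^\star$.
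\end{remark}

\subsection{Convex Potentials}

Consider the closed convex set $\mathcal C=\{\psi\in H:\nabla^2\psi\preceq I\text{ on }\Omega\}$. It consists of the potentials for which $|y|^2/2-\psi(y)$ is convex.

\begin{theorem}\label{thm:convex}
Let $k$ be the Gaussian kernel on any $\Omega$, or the kernel \eqref{eq:heat} on the box. Let $\mu$ be absolutely continuous and $\nu$ arbitrary. Follow each update \eqref{eq:ascent} by the projection in $H$ onto $\mathcal C$. For every $\varepsilon>0$ there is $\eta_0>0$ such that, for all $\eta_\psi\le\eta_0$, $K\ge1$ and $\eta_t>0$,
\[
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\|t_n-T^\star\|^2_{L^2(\mu)}\le\varepsilon .
\]
\end{theorem}

The proof is the classical argument for convex--concave saddle points \citep[see][]{nedic}. We include the result because it applies to the data and the two kernels of Theorems~\ref{thm:box} and~\ref{thm:gauss}. The failures there are therefore not caused by a lack of expressive power.

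\section{Discussion}

\subsection{Comparison with Previous Results}

The estimates of \citet{makkuva}, \citet{rout} and \citet{fan} bound the error of the map by duality gaps, and \citet{tarasov} analyze global solutions of the empirical saddle-point problem. Under regularity assumptions, \citet{SM} bound the error by the marginal discrepancy plus $|F-\cost(T^\star)|$. Our results are consistent with these estimates. They show that the last term, which cannot be observed during training, may stay large while the marginal discrepancy vanishes.

Spurious solutions of the semi-dual problem are studied by \citet{choi} and \citet{chu} for singular sources, and by \citet{knot} for weak costs. Those are exact minimizers of the inner problem, which fails to have a unique solution. In our examples the minimizer at $\psi^\star$ is unique and equals $T^\star$. The error comes from training.

The two-timescale view of adversarial training follows \citet{borkar} and \citet{heusel}. For generative adversarial networks with kernel discriminators, \citet{becker} find stable equilibria and divergent trajectories that miss the target distribution. Our limits reproduce the target exactly.

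The closest observation we know is due to \citet{abd}, in distributionally robust optimization. They give a fixed function of two variables for which pointwise gradient ascent produces a map that is not cyclically monotone, and they propose a convex parametrization as one remedy. In our setting the function cannot be chosen. The algorithm builds it from zero, in response to the map. To our knowledge, convergence of this coupled process to a non-optimal transport map has not been proved before.

\subsection{Limitations}

We use exact gradients and a pointwise map. We do not treat minibatch noise, a network for the map, or trained hidden layers in the potential. Our ascent direction is the kernel gradient, whereas the continuous system of \citet{SM} uses the difference of the densities. Theorem~\ref{thm:box} needs symmetry and a wide kernel. Theorem~\ref{thm:gauss} does not need exact symmetry (see Lemma~\ref{lem:track}), but each target cluster is a specific image of a source cluster and has the same mass. These are counterexamples, and they do not say how often the failure occurs. In particular, they make no claim about positive densities on convex domains (see Remark~\ref{rem:convex}).

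\appendix

\section{Proofs of Theorem~\ref{thm:box} and Corollary~\ref{cor:box}}

In all proofs we write $\eta=\eta_\psi$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n,K,\eta_t,\eta$. On the box we use the notation
\[
s=e^{-\sigma},\qquad P(y)=\cos2y_1,\qquad Q_j(y)=\cos y_1\cos2y_j\quad(j\ge2).
\]
Call $\omega$ \emph{even} if $\sum_j\omega_j$ is even. The mode $P$ has weight $2s^4$ and each $Q_j$ has weight $4s^5$. Every other nonconstant even mode has $\Lambda_\omega\ge8$.

\begin{proof}[Proof of Theorem~\ref{thm:box}]
We may assume $\gamma\le1/100$. We first choose $\varepsilon\le1/2$ small in terms of $d$ and $\gamma$, and then $s\le\varepsilon$ small. No constant depends on $s$. The main task is to show that the coefficient of $P$ dominates the potential at all times.

\medskip\noindent\textbf{Step 1: Structure of the potential.}
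The iterates inherit the symmetries of $\mu$. Since $e_\omega(p-y)=(-1)^{\sum_j\omega_j}e_\omega(y)$, only even modes occur, and
\[
\psi_n=\sum_{\omega\text{ even}}A_n^\omega e_\omega,\qquad A_n^\omega=\eta w_\omega\sum_{i<n}\int\big(1-e_\omega(t_i)\big)\,d\mu .
\]
All coefficients are nonnegative and nondecreasing in $n$. Let $A_n$ be the coefficient of $P$ and $B_n$ the common coefficient of the $Q_j$. With $a_i=\int(1-P(t_i))\,d\mu$ and $b_i=\int(1-Q_2(t_i))\,d\mu$, we have
\begin{equation}\label{eq:AB}
A_n=2\eta s^4\sum_{i<n}a_i,\qquad B_n=4\eta s^5\sum_{i<n}b_i .
\end{equation}

If an even mode depends only on $y_1$, then $1-e_\omega\le\Lambda_\omega(1-P)$, so $A_n^\omega\le C\Lambda_\omega s^{\Lambda_\omega-4}A_n$. For any even mode,
\[
1-e_\omega(y)\le C\Lambda_\omega\dist(y,\{0,p\})^2\le C\Lambda_\omega\sum_j(1-Q_j(y)),
\]
because the last sum vanishes on $\Omega$ only at $0$ and $p$, where its Hessian is positive definite. Hence $A_n^\omega\le C\Lambda_\omega s^{\Lambda_\omega-5}B_n$. We use the first bound for modes depending only on $y_1$ and the second for the others. Together with $|\sin l\theta|\le l|\sin\theta|$, they give
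\begin{align}
\partial_1\psi_n&=-\sin y_1\,\big[4A_n\cos y_1+O(sA_n+B_n)\big],\label{eq:d1}\\
\partial_j\psi_n&=-2B_n\sin2y_j\,\big[\cos y_1+O(s)\big]\qquad(j\ge2),\label{eq:dj}\\
\nabla^2\psi_n&=\operatorname{diag}(-4A_n\cos2y_1,0,\dots,0)+O(sA_n+B_n),\label{eq:hess}
\end{align}
with constants depending only on $d$. Put
\[
S_n=1+A_n+B_n,\qquad \vartheta_n=K\min\{\eta_tS_n,1\}.
\]
Both sequences are nondecreasing. Since $-\partial_{11}\psi_n(0)\ge A_n+B_n$, we have $S_n\le L_n\le CS_n$. Therefore
\begin{equation}\label{eq:theta}
c\,\vartheta_n\le K\alpha_nS_n\le\vartheta_n .
\end{equation}

Call $f(y)=x-y+\nabla\psi_n(y)$ the force. Because $\alpha_nL_n\le1$, the quantity $y_l+\alpha_nf_l(y)$ is nondecreasing in $y_l$ when the other coordinates are fixed. This gives a \emph{barrier principle}: if $f_l\le0$ on $\{y_l=\beta\}\cap\Omega$, then $y_l\le\beta$ implies $y_l+\alpha_nf_l(y)\le\beta$. The same holds with the inequalities reversed, and a strict sign of $f_l$ gives a strict conclusion. The normal derivative of $\psi_n$ vanishes on the faces of $\Omega$, so the projection in \eqref{eq:descent} is never active.

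\medskip\noindent\textbf{Step 2: A lower bound for $A_n$.}
We have $|\partial_1\psi_n|\le(L_n-1)y_1$, so $y_1^+\ge(1-\alpha_nL_n)y_1+\alpha_nx_1$. By induction, the first coordinate of $t_n(x)$ is at least $x_1/L_n$. In the same way, it is at most $\pi-(\pi-x_1)/L_n$. Thus $a_n\ge cS_n^{-2}$.

Each round up to the $n$th moves a particle by at most $C\vartheta_n$. Hence $a_i\ge a_0/2>0$ for $0\le i\le\min\{n,c/\vartheta_n\}$. Combining the two bounds gives
\begin{equation}\label{eq:lower}
\sum_{i\le n}a_i\ge c\Big[(n+1)S_n^{-2}+\min\{n+1,\,1+1/\vartheta_n\}\Big].
\end{equation}

\medskip\noindent\textbf{Step 3: Motion of the particles.}
In this step we assume that
\begin{equation}\label{eq:dom}
B_i\le\varepsilon A_i\qquad\text{for all }i\le n,
\end{equation}
and we consider the inner steps of rounds $1,\dots,n$, omitting the round index. Let
\[
\Omega_-=\{y\in\Omega:y_1\le\tfrac\pi2-\gamma\},\qquad\Omega_+=p-\Omega_-,\qquad\Sigma=\{y\in\Omega:\tfrac\pi3<y_1<\tfrac{2\pi}3\}.
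\]
For small $\varepsilon$, \eqref{eq:d1} and \eqref{eq:dj} give
\begin{equation}\label{eq:left}
\partial_1\psi\le-cAy_1,\qquad\partial_j\psi\le-cB\sin2y_j\qquad\text{on }\Omega_- .
\end{equation}
By the barrier principle, a particle issued from $\Omega_-$ stays in $\Omega_-$. The same holds for $\Omega_+$ by symmetry.

Now let $|x_1-\pi/2|<\gamma$, and suppose that the particle reaches $\{y_1\le\pi/3\}$. At the step where this first happens, $f_1$ cannot be positive on all of $\{y_1=\pi/3\}$. By \eqref{eq:d1}, $\pi/6-\gamma\le(\sqrt3+C\varepsilon)A$, so $A\ge0.29$. From then on, at $y_1=5\pi/12$,
\[
f_1\le\pi/12+\gamma-(1-C\varepsilon)A<0 .
\]
So the particle stays in $\{y_1\le5\pi/12\}\subset\Omega_-$. We say that a particle \emph{exits to the left} when it first lies in $\{y_1\le\pi/3\}$, possibly at time zero. We have shown that every such particle stays in $\Omega_-$ afterwards. Exits to the right are symmetric.

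Fix $j\ge2$ and put $\zeta=\pi/2-y_j$ and $\zeta_0=\pi/2-x_j$. Then $\zeta^+=(1-\alpha)\zeta+\alpha\zeta_0-\alpha\,\partial_j\psi$. By \eqref{eq:dj}, $|\partial_j\psi|\le CB\zeta\le A\zeta/2$. Since $\alpha S\le1$, it follows that
\begin{equation}\label{eq:zeta}
\zeta^+\ge e^{-\alpha S}\min\{\zeta,\zeta_0\}\ \text{ on }\Omega,\qquad\zeta^+\ge\min\{\zeta,\zeta_0\}\ \text{ on }\Omega_- .
\end{equation}
Moreover, by \eqref{eq:left} there is a constant $B_*$ such that, for $y\in\Omega_-$ and $B\ge B_*$,
\begin{equation}\label{eq:escape}
\begin{aligned}
\zeta^+&\ge(1+c\alpha B)\zeta&&\text{if }y_j\ge\pi/4,\\
y_j^+&\le(1-c\alpha B)y_j+2\alpha\le\pi/4&&\text{if }y_j\le\pi/4 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 4: Inequality \eqref{eq:dom} holds for all $n$.}
It holds for $n=0$. Suppose that it holds for some $n$ and that $B_{n+1}>\varepsilon A_{n+1}$. We will show that
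\begin{equation}\label{eq:goal}
\sum_{i\le n}b_i\le C\sum_{i\le n}a_i,
\end{equation}
where constants may now depend on $\varepsilon$. By \eqref{eq:AB}, this gives $B_{n+1}\le2CsA_{n+1}$, which is a contradiction for small $s$.

If $S_n\le\max\{3,6B_*/\varepsilon\}$, then \eqref{eq:goal} follows from $b_i\le2$ and \eqref{eq:lower}. Otherwise $S_n\le3A_n$. Let $m\ge1$ be the first index with $B_m\ge B_{n+1}/2$. Then
\begin{equation}\label{eq:window}
\sum_{i\le n}b_i\le2\sum_{i=m-1}^nb_i\le4+2\sum_{i=m}^nb_i .
\end{equation}
For $m\le i\le n$ we have $B_i\ge\varepsilon A_n/2\ge\varepsilon S_n/6\ge B_*$. Since $\alpha_i\ge\alpha_n$, \eqref{eq:theta} also gives $K\alpha_iB_i\ge c\vartheta_n$.

Let $J(x)$ be the number of indices $0\le i\le n$ such that the particle stays in $\Sigma$ up to the end of round $i$. Since $1-P\ge1$ on $\Sigma$, we have $\int J\,d\mu\le\sum_{i\le n}a_i$. A particle that has not exited by the end of round $n$ contributes at most $2J(x)$ to $\sum_{i=m}^n(1-Q_2(t_i(x)))$.

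Consider a particle that exits to the left, and take $j=2$. The exit occurs in round $J(x)$. By \eqref{eq:zeta} and \eqref{eq:theta}, $\zeta\ge\zeta_0e^{-\vartheta_nJ(x)}$ up to the end of round $n$. By \eqref{eq:escape}, each round $i$ with $\max\{m,J(x)+1\}\le i\le n$ multiplies $\zeta$ by at least $e^{c\vartheta_n}$, until $y_2\le\pi/4$. This takes at most
\[
1+CJ(x)+C(1+|\log\zeta_0|)/\vartheta_n
\]
rounds. After $l$ further rounds, $y_2\le e^{-cl\vartheta_n}+C/S_n$. On $\Omega_-$ we have $1-Q_2\le1-P+2y_2^2$. Therefore
\[
\sum_{i=m}^n\big(1-Q_2(t_i(x))\big)\le\sum_{i\le n}\big(1-P(t_i(x))\big)+C\Big[1+J(x)+\frac{1+|\log\zeta_0|}{\vartheta_n}+\frac{n+1}{S_n^2}\Big].
\]
For exits to the right, the same bound holds with $x_2$ in place of $\zeta_0$. Both logarithms are $\mu$-integrable because the density is bounded. Integrating, and using \eqref{eq:window} and the trivial bound $\sum_{i\le n}b_i\le2(n+1)$, we obtain
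\[
\sum_{i\le n}b_i\le C\Big[\sum_{i\le n}a_i+(n+1)S_n^{-2}+\min\{n+1,\,1+1/\vartheta_n\}\Big].
\]
Now \eqref{eq:lower} gives \eqref{eq:goal}.

\medskip\noindent\textbf{Step 5: Particles that exit converge.}
Since $a_n\ge c(1+2A_n)^{-2}$, we have $A_n\to\infty$. By \eqref{eq:dj}, $|\partial_2\psi_n|\le CB_n\min\{y_2,\pi/2-y_2\}$ with $C$ depending only on $d$, and $\alpha_n(1+CB_n)\le1$ by \eqref{eq:dom}. The argument of Step~2, applied to $y_2$ with $1+CB_n$ in place of $L_n$, gives $b_n\ge c(1+B_n)^{-2}$. Thus $B_n\to\infty$. By \eqref{eq:AB}, $S_n$ grows at most linearly, so $\sum_n\alpha_n=\infty$.

Take a particle that is issued from the interior of $\Omega$ and exits to the left. By \eqref{eq:left}, $y_1^+\le(1-c\alpha A)y_1+\pi\alpha$ after the exit, so $y_1\to0$. For $j\ge2$, $\zeta$ stays positive by \eqref{eq:zeta}. The first line of \eqref{eq:escape} then shows that $y_j$ reaches $[0,\pi/4]$, and the second shows that $y_j\to0$. So the particle converges to $0$. Likewise, a particle that exits to the right converges to $p$.

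\medskip\noindent\textbf{Step 6: Almost every particle exits.}
Suppose that the particles issued from $x+(h,0,\dots,0)$ and $x$, with $h>0$, both stay in $\Sigma$ forever. Write their difference as $(\xi_1,\xi')\in\R\times\R^{d-1}$. By \eqref{eq:hess}, the average of $\nabla^2\psi$ over the segment between them is $\operatorname{diag}(\beta,0,\dots,0)$ with $\beta\ge2A$, plus a matrix of norm at most $A/4$. If $|\xi'|\le\xi_1$, then
\[
\xi_1^+\ge(1-\alpha+\tfrac32\alpha A)\xi_1+\alpha h,\qquad|\xi'^+|\le(1-\alpha+\tfrac12\alpha A)\xi_1 .
\]
The conditions $|\xi'|\le\xi_1$ and $\xi_1>0$ hold initially and are therefore preserved. Since $A_n\to\infty$ and $\sum_n\alpha_n=\infty$, we get $\xi_1\to\infty$, which is impossible. So each line parallel to the first axis contains at most one point whose particle never exits. By Fubini's theorem, these points form a null set.

Thus $t_n$ converges a.e., and boundedly, to a map $T^\dagger$ with values in $\{0,p\}$. It equals $0$ on $\Omega_-$ and $p$ on $\Omega_+$. Since $T^\dagger(p-x)=p-T^\dagger(x)$, we have $T^\dagger_\sharp\mu=\nu$.
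\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
For (i), write $x_1=\frac\pi2(1+U_1)$ and $x_j=\frac\pi4(1+U_j)$, with independent $U_j$ uniform on $[-1,1]$. The origin is the nearer corner exactly when $Z=4U_1+U_2+\dots+U_d<0$. The slab $|x_1-\pi/2|<\gamma$ has mass at most $\gamma$, so we may take $q_d=\mathbb P(U_1Z<0)>0$. Direct integration gives $q_2=1/16$, and the central limit theorem gives $q_d\to1/2$.

For (ii), the point $\bar x=(\pi/2,\dots,\pi/2)$ satisfies $|\bar x|^2=d\,|\bar x-p|^2$. Put half of $\mu$ in a radial bump of radius $\gamma$ centered at $\bar x-2\gamma(1,\dots,1)$, and the other half in its image under $x\mapsto p-x$. For small $\gamma$, the map $T^\dagger$ sends a.e.\ point to the farther corner. The ratio of the costs tends to $d$ as $\gamma\to0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:gauss} and~\ref{thm:convex}}

\subsection{A Descent--Ascent Inequality}

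Put $V^n_x(y)=\frac12|x-y|^2-\psi_n(y)$.

\begin{lemma}\label{lem:fejer}
Let $T$ be a transport map, $E_n=\|t_n-T\|^2_{L^2(\mu)}$ and $1\le a\le b$. Suppose that for $a\le n\le b$ and $\mu$-a.e.\ $x$, the function $V_x^n$ is convex on a convex set containing $T(x)$, $t_{n-1}(x)$ and the inner iterates of round $n$. Then, for every $\hat\psi\in H$,
\[
\|\psi_{b+1}-\hat\psi\|_H^2+2\eta\sum_{n=a}^b\big[F(\hat\psi,t_n)-F(\hat\psi,T)\big]
\le\|\psi_a-\hat\psi\|_H^2+\frac{\eta\,(\diam\Omega)^2}{K\alpha_b}+\eta^2M^2\sum_{n=a}^bE_n .
\]
The same holds for the algorithm of Theorem~\ref{thm:convex} if $\hat\psi\in\mathcal C$.
\end{lemma}

\begin{proof}
Since $\alpha_nL_n\le1$, a projected gradient step for $V=V_x^n$ satisfies
\[
V(y^+)\le V(y)+\langle\nabla V(y),z-y\rangle+\frac{|y-z|^2-|y^+-z|^2}{2\alpha_n}\qquad(z\in\Omega).
\]
Taking $z=y$ shows that $V$ does not increase. Take $z=T(x)$, use convexity, sum over the $K$ steps and integrate. This gives
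\[
F(\psi_n,t_n)-F(\psi_n,T)\le\frac{E_{n-1}-E_n}{2K\alpha_n}.
\]
The next ascent direction is $g_n=\int(k_{T(x)}-k_{t_n(x)})\,d\mu$. It satisfies $\|g_n\|_H^2\le M^2E_n$ and $\langle g_n,\psi_n-\hat\psi\rangle_H=F(\psi_n,t_n)-F(\hat\psi,t_n)$. Expand $\|\psi_n+\eta g_n-\hat\psi\|_H^2$, use $F(\psi_n,T)=F(\hat\psi,T)$, and sum over $n$. Since $1/\alpha_n$ is nondecreasing, summation by parts bounds $\sum_{n=a}^b(E_{n-1}-E_n)/\alpha_n$ by $(\diam\Omega)^2/\alpha_b$. Finally, projecting onto $\mathcal C$ does not increase the distance to $\hat\psi\in\mathcal C$.
\end{proof}

\subsection{The Slow System}

Let $x^1,\dots,x^m$ and $z^1,\dots,z^m$ be interior points of $\Omega$. The \emph{slow system} is
\begin{equation}\label{eq:slow}
\dot\psi=g:=\frac1m\sum_{i=1}^m(k_{z^i}-k_{y^i}),\qquad
\dot y^i=\cH_i^{-1}\nabla g(y^i),\qquad\cH_i:=I-\nabla^2\psi(y^i),
\end{equation}
with $\psi=0$ and $y^i=x^i$ at time $\tau=0$. Where all $\cH_i$ are positive definite, this is a locally Lipschitz differential equation in $C^3(\Omega)\times(\operatorname{int}\Omega)^m$. Differentiation shows that its solution satisfies
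\begin{equation}\label{eq:energy}
y^i-x^i=\nabla\psi(y^i),\qquad
\frac d{d\tau}\|g\|_H^2=-\frac2m\sum_i\big\langle\nabla g(y^i),\cH_i^{-1}\nabla g(y^i)\big\rangle .
\end{equation}
We call the slow system \emph{regular} if the following three conditions hold.
\begin{enumerate}
\item[(R1)] The solution exists for all $\tau\ge0$, and $\cH_i\succeq\lambda I$ for some $\lambda>0$ and all $i,\tau$.
\item[(R2)] $y^i\to z^i$ for all $i$, and $\int_0^\infty\|g\|_H\,d\tau<\infty$.
\item[(R3)] The functionals $\psi\mapsto\partial_l\psi(z^i)$, over all $l$ and $i$, are linearly independent on $H$.
\end{enumerate}
In that case $\psi$ converges in $H$, and we denote its limit by $\psi^\dagger$. Multiplying the kernel by a positive constant only rescales time.

\begin{lemma}\label{lem:open}
If the slow system is regular for $k$, then it is regular, with the same points $x^i$ and $z^i$, for every smooth positive semidefinite kernel close enough to $k$ in $C^6(\Omega\times\Omega)$.
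\end{lemma}

\begin{proof}
The constant $M$ is uniform over such kernels. Condition (R3) says that the block matrix $[\nabla_y\nabla_{y'}k(z^i,z^j)]_{i,j}$ is positive definite, which is an open condition. Write $y=(y^i)_i$ and $z=(z^i)_i$. By Taylor's formula there is $r>0$ such that, for $|y-z|\le r$, the three quantities
\[
|y-z|,\qquad\|g\|_H,\qquad|(\nabla g(y^i))_i|
\]
are comparable, uniformly over nearby kernels. Let $\psi^\dagger$ be the limit for the original kernel. After decreasing $r$, we have $\frac\lambda2I\preceq\cH_i\preceq CI$ on
\[
\mathcal R_r=\{(\psi,y):\ \|\psi-\psi^\dagger\|_{C^3}<r,\ |y-z|<r\}.
\]
By \eqref{eq:energy}, $\|g\|_H$ decays at a uniform exponential rate in $\mathcal R_r$. Hence a solution that enters $\mathcal R_{r'}$ with $r'$ small stays in $\mathcal R_{Cr'}\subset\mathcal R_{r/2}$ forever and satisfies (R2). The solution for $k$ enters $\mathcal R_{r'}$ in finite time. By continuous dependence on that time interval, so does the solution for every close enough kernel, with the $\cH_i$ uniformly positive definite on the way.
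\end{proof}

The next lemma passes from the slow system to the algorithm. Its first step is a standard two-timescale tracking estimate \citep[cf.][]{borkar}.

\begin{lemma}\label{lem:track}
Suppose that the slow system is regular and that the $x^i$ are distinct. Near each $x^i$, let $T^\dagger$ be the local inverse of $y\mapsto y-\nabla\psi^\dagger(y)$ that sends $x^i$ to $z^i$. There are $\delta,\kappa_0,\eta_0>0$ with the following property. Let $U^i$ be the ball of radius $\delta$ about $x^i$. Let $\mu$ be supported in $\bigcup_iU^i$ with $|\mu(U^i)-1/m|\le\delta$, and let $\nu=T^\dagger_\sharp\mu$. If $\kappa\ge\kappa_0$ and $\eta\le\eta_0$, then $\psi_n$ is bounded in $H$ and $\sum_n\|t_n-T^\dagger\|_{L^2(\mu)}^2<\infty$.
\end{lemma}

\begin{proof}
Denote the slow solution by $(\bar\psi_\tau,\bar y^i_\tau)$ for $\tau\in[0,\infty]$. It is Lipschitz in $\tau$ and has compact range. Choose $r,\lambda\in(0,1)$ such that the closed ball of radius $r$ about $\bar y^i_\tau$ lies in $\Omega$, and $I-\nabla^2\psi\succeq\lambda I$ on this ball whenever $\|\psi-\bar\psi_\tau\|_H\le r$. If $\|\psi_n-\bar\psi_\tau\|_H\le r$, $x\in U^i$ and $|y-\bar y^i_\tau|\le r$, the first identity in \eqref{eq:energy} gives
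\begin{equation}\label{eq:contract}
|y^+-\bar y^i_\tau|\le(1-\alpha_n\lambda)|y-\bar y^i_\tau|+\alpha_n\big(\delta+M\|\psi_n-\bar\psi_\tau\|_H\big).
\end{equation}
While the potentials stay within distance $r$ of the slow solution, $L_n\le C$. Put $\varepsilon=\delta+\eta+1/\kappa$.

\medskip\noindent\textbf{Step 1: Finite time.}
Let
\[
u_n=\|\psi_n-\bar\psi_{n\eta}\|_H,\qquad v_n=\max_i\sup_{x\in U^i}|t_n(x)-\bar y^i_{n\eta}|,\qquad\theta_n=1-(1-\alpha_n\lambda)^K .
\]
Then $u_0=0$ and $v_0\le\delta$. We argue for as long as $u_n$, $v_{n-1}$ and $\varepsilon$ are below a small constant. Since $\theta_n\ge c\min\{1,K\eta_t\}$, we have $\eta\le C\varepsilon\theta_n$. Applying \eqref{eq:contract} $K$ times with $\tau=n\eta$ yields
\[
v_n\le(1-\theta_n)(v_{n-1}+C\eta)+\theta_n\frac{\delta+Mu_n}\lambda\le(1-\theta_n)v_{n-1}+C\theta_n(\varepsilon+u_n).
\]
Hence $v_n\le C(\varepsilon+\max_{j\le n}u_j)$. Since $|T^\dagger-z^i|\le C\delta$ on $U^i$, comparing \eqref{eq:ascent} with \eqref{eq:slow} gives $u_{n+1}\le u_n+C\eta(v_n+\varepsilon)$. By Gronwall's inequality, $u_n+v_n\le C\varepsilon e^{Cn\eta}$. On any fixed interval of values of $n\eta$, this justifies the smallness assumption once $\varepsilon$ is small.

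Fix $r'>0$ with $2r'\le r$ and $4Mr'\le\lambda r$. Choose $\tau_*$ large and then $\varepsilon$ small. With $a=\lceil\tau_*/\eta\rceil$, we obtain $\|\psi_a-\psi^\dagger\|_H\le r'$ and $|t_{a-1}-z^i|\le r$ on $U^i$.

\medskip\noindent\textbf{Step 2: Infinite time.}
We show by induction that $\|\psi_n-\psi^\dagger\|_H\le2r'$ for all $n\ge a$. Suppose that this holds for $a\le n\le b$. For small $\delta$ we have $\delta+2Mr'\le\lambda r$. By \eqref{eq:contract} with $\tau=\infty$, all inner iterates of these rounds stay within distance $r$ of the corresponding $z^i$. So Lemma~\ref{lem:fejer} applies with $T=T^\dagger$ and $\hat\psi=\psi^\dagger$.

On the ball about $z^i$, the function $\frac12|x-y|^2-\psi^\dagger(y)$ is $\lambda$-strongly convex with minimum at $T^\dagger(x)$. Thus $F(\psi^\dagger,t_n)-F(\psi^\dagger,T^\dagger)\ge\frac\lambda2E_n$. Also $\eta/(K\alpha_b)\le1/\kappa+C\eta\le C\varepsilon$. For $\eta\le\lambda/(2M^2)$ and small $\varepsilon$, we conclude that
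\[
\|\psi_{b+1}-\psi^\dagger\|_H^2+\frac{\eta\lambda}2\sum_{n=a}^bE_n\le r'^2+C\varepsilon\le4r'^2 .
\]
This closes the induction and proves both claims.
\end{proof}

\subsection{Construction of the Example}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $d=\lfloor D/2\rfloor$. Dilating space by $\ell$ transforms the algorithm with parameters $(\sigma,\eta)$ into the one with $(\ell^2\sigma,\ell^2\eta)$. It therefore suffices to treat one value of $\sigma$, which we take large. We build a regular one-particle system in the $d$-dimensional box and then wrap the box around a large torus in $\R^D$.

\medskip\noindent\textbf{Step 1: A path of nondegenerate local minima.}
Let $Q=\sum_{j\ge2}Q_j$. We work in the plane $\Pi=\{y_2=\dots=y_d\}$, with coordinates $(y_1,y_2)$. Choose $x,z\in\Pi$ with
\[
0<z_1<z_2<\pi/4<x_1,x_2<\pi/2 .
\]
We take $x_1,x_2$ so close to $\pi/2$, and $z_2$ so small, that for all $z_1\in(0,z_2)$
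\begin{equation}\label{eq:ratio}
|x-z|^2>\varrho\,|x-(p-z)|^2 .
\end{equation}
This is possible because the ratio of the two squared distances tends to $d$.

On the square $0<y_1,y_2<\pi/2$ in $\Pi$, the map $(P,Q)$ is a diffeomorphism onto its image, and $\nabla P,\nabla Q$ span $\Pi$. The equation $y-x=\hat A\,\nabla P(y)+\hat B\,\nabla Q(y)$ has the solution
\[
\hat B(y)=\frac{x_2-y_2}{2\cos y_1\sin2y_2},\qquad
\hat A(y)=\frac{x_1-y_1-(d-1)\hat B(y)\sin y_1\cos2y_2}{2\sin2y_1}.
\]
Define the $d\times d$ matrix $\hat\cH(y)=I-\hat A\,\nabla^2P-\hat B\,\nabla^2Q$. Let $\Gamma$ be the broken line from $x$ to $(z_1,x_2)$ to $z$. We claim that $\hat\cH$ is positive definite on $\Gamma$ if $z_1$ is small.

For $0<\theta\le\beta<\pi/2$ we have
\begin{equation}\label{eq:cot}
1+2(\beta-\theta)\cot2\theta>0 .
\end{equation}
Indeed, this is clear for $\theta\le\pi/4$, and otherwise $2(\beta-\theta)<\pi-2\theta<\tan(\pi-2\theta)$. On the first leg, $\hat B=0$ and
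\[
\hat\cH=\operatorname{diag}\big(1+2(x_1-y_1)\cot2y_1,\,1,\dots,1\big)\succ0 .
\]
On the second leg, the block of $\hat\cH$ with indices at least $2$ is $(1+2(x_2-y_2)\cot2y_2)I$. It is positive definite and independent of $z_1$. As $z_1\to0$, $\hat B$ and the off-diagonal entries stay bounded, while $\hat A$ and $\hat\cH_{11}$ tend to $+\infty$ uniformly on the leg. This proves the claim, and we now fix $z_1$.

By \eqref{eq:cot}, $\partial\hat B/\partial y_2<0$ on $\Gamma$. Fix a closed tubular neighborhood $\mathcal N$ of $\Gamma$ inside the square on which $\hat\cH\succeq cI$ and $\partial\hat B/\partial y_2\le-c$. None of these choices depends on $\sigma$.

\medskip\noindent\textbf{Step 2: The slow system follows this path.}
Consider \eqref{eq:slow} on the box with one particle, the points $x,z$, and the kernel
\[
\bar k(y,y')=\frac1{2s^4}\sum_{\omega\text{ even}}w_\omega e_\omega(y)e_\omega(y').
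\]
Constants in this step do not depend on $s$. By uniqueness and permutation symmetry, the particle stays in $\Pi$. Put $\Delta_P=P(z)-P(y)$, $\Delta_Q=Q(z)-Q(y)$ and $s'=2s/(d-1)$. Then $\psi=AP+BQ+h$, where $A,B,h$ start from zero and
\[
\dot A=\Delta_P,\qquad\dot B=s'\Delta_Q,\qquad\|\dot h\|_{C^3}\le Cs^4|y-z|.
\]
Moreover, $\|g\|_H^2=\Delta_P^2+s'\Delta_Q^2+O(s^4|y-z|^2)$. On $\mathcal N$ we have $|y-z|\le C(|\Delta_P|+|\Delta_Q|)$.

Consider the maximal time interval on which $y\in\mathcal N$ and $\|h\|_{C^3}\le s$. There, \eqref{eq:energy} gives $(A,B)=(\hat A(y),\hat B(y))+O(s)$. Hence $\cH=\hat\cH(y)+O(s)$ lies between $cI$ and $CI$. Since $\nabla P$ and $\nabla Q$ are independent on $\mathcal N$,
\[
|\nabla g(y)|^2\ge c(\Delta_P^2+s^2\Delta_Q^2)\ge cs\|g\|_H^2 .
\]
By \eqref{eq:energy},
\begin{equation}\label{eq:decay}
\|g\|_H\le Ce^{-cs\tau},\qquad|y-z|\le Cs^{-1/2}e^{-cs\tau},\qquad\|h\|_{C^3}\le Cs^{5/2}.
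\end{equation}

It remains to locate $y$. By \eqref{eq:slow},
\[
\dot\Delta_P=-\langle\nabla P,\cH^{-1}\nabla P\rangle\Delta_P+O(s),
\]
and the coefficient $\langle\nabla P,\cH^{-1}\nabla P\rangle$ is at least $c$. Therefore $z_1-Cs\le y_1\le x_1+Cs$ at all times, and $|y_1-z_1|\le Cs$ for $\tau\ge s^{-1/2}$. For $\tau\le s^{-1/2}$ we have $|B|\le C\sqrt s$, and so $|y_2-x_2|\le C\sqrt s$. For later times,
\[
B=\hat B(z_1,y_2)+O(s),\qquad\Delta_Q=(d-1)\cos z_1\,(\cos2z_2-\cos2y_2)+O(s).
\]
Since $\partial\hat B/\partial y_2\le-c$, the derivative $\dot B$ has the sign of $\hat B(z)-B$ whenever $|\hat B(z)-B|>Cs$. Thus $-C\sqrt s\le B\le\hat B(z)+Cs$, which gives $z_2-Cs\le y_2\le x_2+C\sqrt s$.

In both time ranges $\dist(y,\Gamma)\le C\sqrt s$. Together with \eqref{eq:decay}, this shows that the maximal interval is $[0,\infty)$ for small $s$, and that (R1) and (R2) hold. The even modes $\cos2y_1$ and $\cos4y_j$, $j\ge2$, have independent gradients at $z$, which gives (R3). We also note that $\sup|\psi|\le C$, uniformly in $\tau$ and $\sigma$.

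\medskip\noindent\textbf{Step 3: Normal directions.}
Add a variable $u$ in the closed unit ball of $\R^{D-d}$, and put
\[
\bar k_\infty\big((y,u),(y',u')\big)=e^{-|u-u'|^2/4\sigma}\,\bar k(y,y').
\]
Identify $x,z$ with $(x,0),(z,0)$. The slow system for $\bar k_\infty$ is solved by the potential $e^{-|u|^2/4\sigma}\psi_\tau(y)$ and the particle $(y_\tau,0)$. Its matrix $\cH$ is block diagonal, and the new block is
\[
\Big(1+\frac{\psi_\tau(y_\tau)}{2\sigma}\Big)I\succeq\tfrac12I
\]
for large $\sigma$. The new Hilbert space contains $e^{-|u|^2/4\sigma}e_\omega(y)$ for even $\omega$ and the functions $u_le^{-|u|^2/4\sigma}$, so (R3) holds. This system is therefore regular. We now fix $\sigma$.

\medskip\noindent\textbf{Step 4: Wrapping around a torus.}
Write $\R^D=\mathbb C^d\times\R^{D-2d}$. For a large integer $N$, write the $j$th complex coordinate as $r_j+u_j+\mathrm iy_j$, where $r_1=N$ and $r_j=N/2$ for $j\ge2$. If $D$ is odd, the remaining coordinate is $u_{d+1}$. Thus $(y,u)$ are Cartesian coordinates on $\R^D$.

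Let $\phi_j$ be the polar angle of the $j$th complex coordinate. Let $G_N$ be the finite group of isometries generated by the maps $\phi_j\mapsto\pm\phi_j+2\pi n_j/N$, acting on each coordinate separately, and by the map $\iota_N$ that sends $\phi_j$ to $\pi/N-\phi_j$ for all $j$ at once. With $k$ the Gaussian kernel, define the positive semidefinite kernel
\[
\bar k_N(\xi,\xi')=\sum_{R\in G_N}k(\xi,R\xi').
\]
As $N\to\infty$ with the integers $n_j$ fixed, these isometries converge in the coordinates $(y,u)$ to
\[
y_1\mapsto\pm y_1+2\pi n_1,\qquad y_j\mapsto\pm y_j+\pi n_j\ \ (j\ge2),\qquad y\mapsto p-y,
\]
with $u$ unchanged. Choose representatives with $|n_j|\le N/2$. On bounded sets, $|\xi-R\xi'|\ge c|(n_j)_j|-C$. By dominated convergence and Poisson summation, $\bar k_N$ converges with all derivatives, locally uniformly, to a positive multiple of $\bar k_\infty$. Here the images under $y\mapsto p-y$ cancel the odd modes in \eqref{eq:heat}. By Lemma~\ref{lem:open}, the one-particle system for $\bar k_N$ is regular for large $N$.

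Its potential is
\[
\psi_\tau=\int_0^\tau\sum_{R\in G_N}(k_{Rz}-k_{Ry_{\tau'}})\,d\tau',
\]
which is a $G_N$-invariant function on $\R^D$. Up to a rescaling of time, this potential and the particles $Ry_\tau$ solve the slow system for the Gaussian kernel with the points $Rx$ and $Rz$, $R\in G_N$. We take for $\Omega$ a ball containing the closures of all trajectories in its interior. Conditions (R1) and (R2) are inherited from the one-particle system.

The angles of $x$ and $z$ lie in $(0,\pi/N)$, with $\phi_1<\pi/(2N)$. So the points $Rx$ are distinct, and so are the points $Rz$. The Gaussian space $H$ contains all polynomials multiplied by $e^{-|\xi|^2/4\sigma}$, which gives (R3). The Gaussian slow system is therefore regular.

\medskip\noindent\textbf{Step 5: Conclusion.}
Between the uniform measures on these two finite sets, the matching $Rx\mapsto Rz$ costs $\frac12|x-z|^2$. The matching $Rx\mapsto R\,\iota_Nz$ costs $\frac12|x-\iota_Nz|^2$. Since $\iota_Nz\to p-z$, \eqref{eq:ratio} shows that the ratio of the two costs exceeds $\varrho$ for large $N$.

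Fix such an $N$. Let $\mu$ consist of smooth bumps of equal mass and small radius about the points $Rx$, and let $\nu=T^\dagger_\sharp\mu$ with $T^\dagger$ as in Lemma~\ref{lem:track}. Since $T^\dagger$ is a smooth diffeomorphism near each $Rx$, the measure $\nu$ has a smooth density. For a small enough radius, the strict inequality $\cost(T^\dagger)>\varrho\cost(T^\star)$ persists. Lemma~\ref{lem:track} gives the boundedness of $\psi_n$ and the summability. Finally,
\[
|F(\psi_n,t_n)-\cost(t_n)|\le M\|\psi_n\|_H\,\|t_n-T^\dagger\|_{L^2(\mu)}\to0 .
\]
For a kernel close to the Gaussian, apply Lemma~\ref{lem:open} once more before Lemma~\ref{lem:track}.
\end{proof}

\subsection{The Constrained Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\textbf{Step 1: $\psi^\star$ is a uniform limit of elements of $\mathcal C$.}
The formula for $\psi^\star$ shows that $|y|^2/2-\psi^\star$ extends to a finite convex function on the whole space. For the Gaussian kernel, mollify this function, add a small multiple of $|y|^2$, and use the density of $H$ in $C^2(\Omega)$.

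For the kernel \eqref{eq:heat}, extend $\varphi$ to $\R^d$ by reflections, and take the minimum in the formula for $\psi^\star$ over all $x\in\R^d$. Folding $\R^d$ onto the box does not increase distances, so the result is the reflected extension of $\psi^\star$. It satisfies $\nabla^2\psi^\star\preceq I$ in the sense of distributions. Its Fej\'er means are finite cosine sums with the same bound, and they converge uniformly.

\medskip\noindent\textbf{Step 2: The averaged gap.}
Put $\Delta(t)=F(\psi^\star,t)-F(\psi^\star,T^\star)\ge0$, and choose $\hat\psi\in\mathcal C$ with $\|\hat\psi-\psi^\star\|_\infty\le\eta$. Then $F(\hat\psi,t)-F(\hat\psi,T^\star)\ge\Delta(t)-2\eta$. Every $V_x^n$ is convex on $\Omega$. With $X_n=\|\psi_n-\hat\psi\|_H$, Lemma~\ref{lem:fejer} gives
\[
X_{N+1}^2+2\eta\sum_{n=1}^N\Delta(t_n)\le X_1^2+C\eta/\alpha_N+C\eta^2N .
\]
Here $1/\alpha_N\le1/\eta_t+1+M\|\hat\psi\|_H+M\max_{n\le N}X_n$. For fixed hyperparameters, it follows that $\max_{n\le N}X_n=O(\sqrt N)$, and then that $1/\alpha_N=O(\sqrt N)$. Therefore
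\[
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Delta(t_n)\le C\eta .
\]

\medskip\noindent\textbf{Step 3: From the gap to the map.}
Each minimizer of $\frac12|x-y|^2-\psi^\star(y)$ over $\Omega$ is a subgradient at $x$ of the convex function $\max_{y\in\Omega}[\langle x,y\rangle-|y|^2/2+\psi^\star(y)]$. So the minimizer is unique, and equal to $T^\star(x)$, for $\mu$-a.e.\ $x$. By compactness of $\Omega$, any sequence of maps with $\Delta\to0$ converges to $T^\star$ in measure, and hence in $L^2(\mu)$. Thus there is $C_\varepsilon$ such that
\[
\|t-T^\star\|^2_{L^2(\mu)}\le\varepsilon/2+C_\varepsilon\Delta(t)
\]
for all $t\colon\Omega\to\Omega$. Take $\eta_0=\varepsilon/(2CC_\varepsilon)$.
\end{proof}

\end{document}
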